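# The Logic of Conditioning Ordinal Rankings in Synchronous Systems with Perfect Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** One account of belief change says that an agent ranks the possible runs of a system once, and afterwards only conditions this ranking on what she observes. We determine exactly which laws follow from this account. We consider synchronous multi-agent systems with perfect recall in which each agent has a single prior ranking. The language allows knowledge, comparative plausibility, *next* and *until* to be nested freely. When ranks are ordinals or $\infty$, we obtain a sound and complete axiomatization by adding three *reflection* axioms to standard axioms for these operators, perfect recall and coherence. When ranks are natural numbers or $\infty$, one more scheme, which excludes bounded infinite ascent, gives completeness. Both logics are decidable. Validity is complete for doubly exponential time with one agent, and nonelementary with two or more. Finally, ordinal ranks below $\omega^\omega$ suffice for every satisfiable formula, and no smaller bound works for all formulas.

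## 1 Introduction

A commuter expects her train to be on time. She also has views about what she will expect after reading the departure board, and about whether she will ever stop trusting the timetable. These views are not independent. If she knows that, whatever the board says, she will then expect a delay, it seems that she should expect a delay already. A theory of belief change ought to say which connections of this kind hold.

The theories of belief revision [AGM85] and belief update [KM91] give postulates for a single change. Friedman and Halpern [FH97] proposed a semantic account of the whole process. An agent has a prior plausibility measure on the runs of a system, and her beliefs at each moment come from conditioning it on what she knows. They showed that revision and update both arise from suitable priors [FH99].

This leaves a basic question: what does conditioning commit an agent to? The temporal axiomatizations in [FH97] concern systems in which successive plausibility assessments need not be related. For arbitrary plausibility measures as priors, that paper shows that conditioning can simulate any coherent belief change, provided that no temporal operator occurs within the scope of knowledge or plausibility. It conjectures that the proviso can be dropped. The commuter's reasoning is just the kind that the proviso excludes.

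We do not address the conjecture. We answer the question for the most familiar qualitative priors, the ordinal rankings of Spohn [Spo88] and their natural-number version, the $\kappa$-rankings [GP92]. As in [FH97], we assume synchrony and perfect recall. We also assume that an agent's prior does not depend on the run. We allow any finite number of agents, a changing world, the *until* operator, and arbitrary nesting.

For ordinal rankings, the answer is *reflection*. If an agent knows that she will regard $\varphi$ as more plausible than $\psi$, or as at least as plausible, then she already makes the corresponding comparison about the future. We need two axioms of this kind for the next step and one for the unbounded future. Together with standard axioms, they prove every valid formula.

For $\kappa$-rankings there are further laws. The rank of a hypothesis cannot increase forever while staying below a fixed natural number. We show that one scheme expressing this fact accounts for all the further laws. Thus the choice between ordinals and natural numbers, which is invisible in static propositional conditional logic, matters once there is time. Indeed, the language separates the bounds $\omega,\omega^2,\omega^3,\ldots$ on ranks, and sees nothing beyond $\omega^\omega$.

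Our proofs also give decision procedures. Their main difficulty is that a single ranking of infinite runs must induce all of an agent's later assessments, and must attain all the required minima. We reduce the construction of such a ranking to a game on a finite graph, and use the axioms to show that the game can be won.

Section 2 defines the systems and the language. Section 3 presents the axiomatizations and compares them with earlier work. Section 4 treats the range of ranks and the complexity of validity, and Section 5 concludes. The longer proofs are in Appendix A.

## 2 Knowledge, Plausibility and Time

### 2.1 Systems with Ranked Priors

Fix agents $1,\ldots,n$. A *run* $r$ assigns to each time $m\in\mathbb N$ a global state, consisting of a state of the environment and a local state $r_i(m)$ for each agent $i$. A *point* is a pair $(r,m)$. All our sets of runs satisfy two conditions:

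- *synchrony*: $r_i(m)=r'_i(m')$ implies $m=m'$;
- *perfect recall*: $r_i(m+1)=r'_i(m+1)$ implies $r_i(m)=r'_i(m)$.

The local states of agent $i$ therefore form a forest, in which $r_i(m+1)$ is a child of $r_i(m)$. We call them *nodes*, and count each node among its own descendants.

An *ordinal system* is a tuple $(\mathcal R,\pi,\kappa_1,\ldots,\kappa_n)$. Here $\mathcal R$ is such a set of runs, $\pi$ assigns truth values to primitive propositions at each global state, and $\kappa_i$ assigns to each run an ordinal or $\infty$. Lower ranks are more plausible, and $\infty$ is above every ordinal. A *$\kappa$-system* is an ordinal system whose ranks lie in $\mathbb N\cup\{\infty\}$. Only the order of ranks will matter, so we do not normalize them.

In the terminology of [FH97], these systems satisfy PRIOR, CONS, SDP and RANK. They satisfy REF when no run has rank $\infty$ for any agent.

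### 2.2 The Language

Formulas are built from primitive propositions using $\neg$, $\wedge$, $K_i$, $\preceq_i$, $\bigcirc$ and $\mathsf U$. We read $\varphi\preceq_i\psi$ as "agent $i$ finds $\varphi$ at least as plausible as $\psi$". For a node $v$ of agent $i$ at time $m$, put
$$\kappa_v(\varphi)=\min\{\kappa_i(r): r_i(m)=v\text{ and }(r,m)\models\varphi\},$$
where $\min\emptyset=\infty$. This is the prior conditioned on the agent's information. With $v=r_i(m)$, the modal clauses are:

- $(r,m)\models K_i\varphi$ if $(r',m)\models\varphi$ whenever $r'_i(m)=v$;
- $(r,m)\models\varphi\preceq_i\psi$ if $\kappa_v(\varphi)\le\kappa_v(\psi)$;
- $(r,m)\models\bigcirc\varphi$ if $(r,m+1)\models\varphi$;
- $(r,m)\models\varphi\,\mathsf U\,\psi$ if $\psi$ holds on $r$ at some time $l\ge m$, and $\varphi$ holds at times $m,\ldots,l-1$.

We write $\Diamond\varphi$ for $\mathit{true}\,\mathsf U\,\varphi$ and $\Box\varphi$ for $\neg\Diamond\neg\varphi$. We also define
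$$\mathrm{Nul}_i\,\varphi:=(\mathit{false}\preceq_i\varphi),\qquad \varphi\prec_i\psi:=\neg(\psi\preceq_i\varphi)\vee\mathrm{Nul}_i\,\psi.$$
Thus $\mathrm{Nul}_i\,\varphi$ says that $\kappa_v(\varphi)=\infty$, and $\varphi\prec_i\psi$ says that $\kappa_v(\varphi)<\kappa_v(\psi)$ or $\kappa_v(\psi)=\infty$. We omit the subscript when only one agent is involved.

The conditional $\varphi\to\psi$ of [FH97] is equivalent to $(\varphi\wedge\psi)\prec(\varphi\wedge\neg\psi)$, and the belief $B\varphi$ to $\mathit{true}\prec\neg\varphi$. Conversely, $\varphi\preceq\psi$ is equivalent to $(\psi\to\mathit{false})\vee\neg((\varphi\vee\psi)\to\neg\varphi)$. So our language is the temporal language of [FH97] with *until* added.

Perfect recall gives two identities that we use throughout:
$$\kappa_v(\bigcirc\varphi)=\min_{w\text{ child of }v}\kappa_w(\varphi),\qquad \kappa_v(\Diamond\varphi)=\min_{w\text{ descendant of }v}\kappa_w(\varphi).\tag{1}$$

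### 2.3 Example: Intermittent Faults

A technician watches a circuit that may fail at any step. She observes each failure, and $q$ says that one has just occurred. The formula
$$\mathit{sur}:=\bigcirc Kq\wedge(\mathit{true}\prec\bigcirc Kq)$$
says that she is about to be surprised by a failure. Rank each run by its number of failures, using $\omega$ when there are infinitely many. Then every failure is a surprise, and $\Box\Diamond\mathit{sur}$ has rank $\omega$.

In a $\kappa$-system, on the other hand, $\mathrm{Nul}\,\Box\Diamond\mathit{sur}$ is valid. Along a run of finite rank, $\kappa_v(\mathit{true})$ never decreases, increases at each surprise, and is bounded by the rank of the run. The two classes of systems therefore have different logics.

## 3 Axiomatizing Conditioning

### 3.1 Ordinal Rankings

We start with all propositional tautologies, modus ponens, and the S5 axioms and necessitation rule for each $K_i$. For time we use a standard system, which is complete for linear temporal logic [GPSS80, FHMV95]:

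- **T1.** $(\bigcirc\varphi\wedge\bigcirc(\varphi\Rightarrow\psi))\Rightarrow\bigcirc\psi$
- **T2.** $\bigcirc\neg\varphi\Leftrightarrow\neg\bigcirc\varphi$
- **T3.** $(\varphi\,\mathsf U\,\psi)\Leftrightarrow(\psi\vee(\varphi\wedge\bigcirc(\varphi\,\mathsf U\,\psi)))$
- **RT1.** From $\varphi$ infer $\bigcirc\varphi$.
- **RT2.** From $\xi\Rightarrow(\neg\psi\wedge\bigcirc\xi)$ infer $\xi\Rightarrow\neg(\varphi\,\mathsf U\,\psi)$.

Each remaining axiom is adopted for every agent. The first group describes a ranking known to the agent, in the manner of Lewis [Lew73]:

- **P1.** $K(\psi\Rightarrow\varphi)\Rightarrow(\varphi\preceq\psi)$
- **P2.** $((\varphi\preceq\psi)\wedge(\psi\preceq\xi))\Rightarrow(\varphi\preceq\xi)$
- **P3.** $(\varphi\preceq(\varphi\vee\psi))\vee(\psi\preceq(\varphi\vee\psi))$
- **P4.** $(\varphi\preceq\psi)\Rightarrow K(\varphi\preceq\psi)$

Next come the usual axiom for synchronous perfect recall and the coherence axiom of [FH97]:

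- **PR.** $K\bigcirc\varphi\Rightarrow\bigcirc K\varphi$
- **COH.** $\mathrm{Nul}\,\bigcirc\varphi\Rightarrow\bigcirc\mathrm{Nul}\,\varphi$

Finally, we have the reflection axioms:

- **R1.** $K\bigcirc(\varphi\preceq\psi)\Rightarrow(\bigcirc\varphi\preceq\bigcirc\psi)$
- **R2.** $K\bigcirc(\varphi\prec\psi)\Rightarrow(\bigcirc\varphi\prec\bigcirc\psi)$
- **R3.** $K\Box(\varphi\prec\psi)\Rightarrow(\Diamond\varphi\prec\Diamond\psi)$

Call the resulting system $\mathrm{AX}^{ord}$.

**Theorem 1.** *$\mathrm{AX}^{ord}$ is sound and complete for ordinal systems. Adding $\mathrm{Nul}_i\,\varphi\Rightarrow\neg\varphi$ gives a sound and complete axiomatization for ordinal systems satisfying REF.*

*Proof.* See Appendix A.2. ∎

Axiom R3 is the only one that reflects the well-foundedness of ranks. It cannot be obtained from the one-step axioms by temporal induction.

**Proposition 2.** *R3 is not derivable from the other axioms and rules of $\mathrm{AX}^{ord}$.*

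*Proof.* We adapt a plausibility space from [FH97, Section 2.7]. Take runs $r^0,r^1,\ldots$, where $p$ holds on $r^j$ only at time $j$, and each agent's local state is just the time. At time $m$, give $\varphi$ the value $\sup\{j:(r^j,m)\models\varphi\}$, with $\sup\emptyset=-1$. Interpret $\varphi\preceq\psi$ as saying that the value of $\varphi$ is at least that of $\psi$.

P1–P4 are valid under this interpretation. So are PR, COH, R1 and R2, since the runs satisfying $\bigcirc\varphi$ at time $m$ are those satisfying $\varphi$ at time $m+1$. The rules preserve validity. But $\bigcirc p\prec p$ holds everywhere, while $\Diamond\bigcirc p$ and $\Diamond p$ both have infinite value. So R3 fails. ∎

### 3.2 $\kappa$-Rankings

An *observation* of agent $i$ is a Boolean combination of formulas $K_i\psi$ and $\bigcirc K_i\psi$. Its truth at $(r,m)$ depends only on $r_i(m+1)$, so it describes a step from a node to a child. The *ascent axiom* is the following scheme, where $\chi$ and $\chi'$ are observations of the agent in question:

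**ASC.**
$$K\Box\Big[(\varphi\preceq\theta)\wedge\big(\varphi\preceq(\chi\wedge\bigcirc\varphi)\big)\wedge\big(\varphi\prec(\chi'\wedge\bigcirc\varphi)\big)\wedge\big((\chi\,\mathsf U\,(\chi'\wedge\bigcirc\theta))\preceq\theta\big)\Big]\Rightarrow\mathrm{Nul}\,\theta.$$

The first conjunct bounds the rank of $\varphi$ by that of $\theta$. The next two say that a $\chi$-step does not lower the rank of $\varphi$, and that a $\chi'$-step raises it. The last says that some sequence of $\chi$-steps followed by a $\chi'$-step leaves the rank of $\theta$ no higher. If this can be repeated forever, then $\theta$ cannot have finite rank.

Let $\mathrm{AX}^{\kappa}$ be $\mathrm{AX}^{ord}$ together with ASC.

**Theorem 3.** *$\mathrm{AX}^{\kappa}$ is sound and complete for $\kappa$-systems.*

*Proof.* See Appendix A.3. ∎

Unlike the law in Section 2.3, ASC does not concern a single run. Each repetition may be witnessed by a different run, and the system need not contain a run that follows them all. This is why we use a game, in which an opponent may change the run under consideration.

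### 3.3 Comparison with Other Approaches

The name "reflection" comes from van Fraassen's probabilistic principle [vF84]. Spohn [Spo12] discusses analogues for ranks. R3 is related to the infinitary properties of well-founded rankings that Friedman, Halpern and Koller [FHK00] study in first-order conditional logic. The soundness of such principles is easy; our contribution is their completeness.

Battigalli and Bonanno [BB97] describe belief persistence by the equivalence $B\varphi\Leftrightarrow B\bigcirc B\varphi$ for unchanging facts $\varphi$. Friedman and Halpern [FH97] derive it from conditioning under suitable assumptions. By (1), the general form $B\bigcirc\varphi\Leftrightarrow B\bigcirc B\varphi$ is valid in ordinal systems, and so it is a theorem of $\mathrm{AX}^{ord}$.

Board [Boa04] axiomatizes multi-agent conditional belief without temporal operators. Bonanno [Bon07] characterizes AGM revision using one-step temporal operators. Van Benthem and Dégremont [BD08] characterize the temporal models generated by successive priority updates; see also [Dég10]. We know of no earlier completeness theorem for conditioning a ranking on runs in a language with *until*.

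The closest completeness result is that of Halpern, van der Meyden and Vardi [HMV04] for knowledge and time with synchrony and perfect recall. We use their tower of formula sets to handle several agents.

Our treatment of natural-number ranks borrows an idea from temporal logics with integer constraints [DD07, DQ23]. One replaces boundedness by an $\omega$-regular condition on chains, and recovers a bound from a finite-state solution. Those papers give decision procedures. Here we must also derive the existence of a solution from the axioms, which we do by an induction on games in the style of [Zie98].

## 4 Properties of the Logics

### 4.1 How Many Ranks Are Needed?

Section 2.3 shows that the natural numbers do not suffice for all formulas satisfiable in ordinal systems. The exact bound is $\omega^\omega$.

**Theorem 4.**

*(a) If a formula is satisfiable in an ordinal system, then for some $k\in\mathbb N$ it is satisfiable in one whose ranks other than $\infty$ are at most $\omega^k$.*

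*(b) For every $k\ge1$, some one-agent formula is satisfiable with ranks at most $\omega^k$, but not in any ordinal system whose ranks other than $\infty$ are all below $\omega^k$.*

*Proof.* See Appendix A.4. ∎

### 4.2 Complexity

Halpern and Vardi [HV89] studied knowledge and linear time in synchronous systems with perfect recall. They showed that validity is complete for doubly exponential time with one agent, and decidable but nonelementary with two or more. These descriptions remain true when we add a ranked prior. By comparison, adding a probabilistic prior can make even model checking undecidable [MP15].

**Theorem 5.** *Validity is decidable both for ordinal systems and for $\kappa$-systems. In both cases it is 2EXPTIME-complete for one agent, and nonelementary for two or more agents.*

*Proof.* See Appendix A.4. ∎

## 5 Conclusion

For synchronous agents with perfect recall and one prior each, reflection and coherence capture everything that conditioning an ordinal ranking implies in our language. Restricting ranks to $\mathbb N\cup\{\infty\}$ adds exactly the consequences of ASC. Any proposed postulate of belief change expressible in the language can thus be tested mechanically against either model, including postulates about a changing world or about other agents' future beliefs.

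The results cannot be extended to common knowledge among two or more agents, since validity is then $\Pi^1_1$-hard even without plausibility [HV89]. We have not treated run-dependent priors, a prior common to all agents, or $\kappa$-systems required to satisfy REF. We have also not treated partially ordered priors, which [FH99] uses to model update. Our games rely on the total ordering of alternatives, so that case needs a further idea.

## A Proofs

### A.1 Constructions Used in Both Completeness Proofs

Fix one of the three axiom systems in Theorems 1 and 3, and a consistent formula $\varphi_0$. Let $d$ be its *depth*, the maximal nesting of operators $K_i$ and $\preceq_i$.

By P1–P3, in any maximal consistent set $\preceq$ is a total preorder on formulas, $\mathit{false}$ is greatest, and a disjunction is tied with its least disjunct. We may therefore calculate provably with $\preceq$ and $\prec$ as with ranks. In particular:

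- a chain of comparisons containing a $\prec$ yields $\prec$;
- $\varphi\prec\psi$ and $\varphi\prec\xi$ yield $\varphi\prec(\psi\vee\xi)$;
- $\varphi\prec\varphi$ yields $\mathrm{Nul}\,\varphi$.

**Atoms and traces.** A *description* over a finite set $\Phi$ of formulas is a truth assignment to $\Phi$, identified with the corresponding conjunction. We write $\psi\in s$ if the description $s$ makes $\psi$ true. Let $\Phi_0$ be the set of subformulas of $\varphi_0$, and put
$$\Phi_k^i=\Phi_k\cup\{K_i\neg a,\ \mathrm{Nul}_i\,a,\ a\preceq_i b:\ a,b\text{ descriptions over }\Phi_k\},\qquad \Phi_{k+1}=\bigcup_i\Phi_k^i.$$

Over any of these sets, an *atom* is a consistent description. There is an *edge* $s\leadsto s'$ if $s\wedge\bigcirc s'$ is consistent, and then $s$ is a *predecessor* of $s'$. A *trace* is an infinite path $s_0\leadsto s_1\leadsto\cdots$ such that, whenever a formula $\psi\,\mathsf U\,\xi$ of $\Phi_0$ is in $s_m$, we have $\xi\in s_l$ for some $l\ge m$. Restriction to a smaller one of these sets preserves atoms, edges and traces.

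**Lemma 6.** *Let $\xi$ be a consistent formula built from the atoms over one of these sets by Boolean and temporal connectives. Then some trace satisfies $\xi$ when the atoms are read as letters.*

*Proof.* It is provable that, at all times, exactly one atom holds, $s\wedge\bigcirc s'$ holds for some edge $s\leadsto s'$, and an atom containing $\psi\,\mathsf U\,\psi'$ implies that some atom containing $\psi'$ eventually holds. Conjoin these statements with $\xi$. The result is consistent. By completeness of linear temporal logic, it has a model when the atoms are treated as primitive propositions. This model is the required trace. ∎

**Cells.** Now work over a set $\Phi_k^i$, omitting the subscript $i$. Write an atom as $s=a_s\wedge\sigma_s$, where $a_s$ is its restriction to $\Phi_k$. A *cell* $C$ consists of all atoms with a given second part, denoted $\sigma_C$. Within $C$, put $t\le t'$ if $a_t\preceq a_{t'}$ is in $\sigma_C$. Call $t$ *null* if $\mathrm{Nul}\,a_t$ is in $\sigma_C$. We compare atoms only within a cell, and call a class of tied atoms a *level*.

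S5 and P4 give $\vdash\sigma_C\Rightarrow K\sigma_C$ and $\vdash\neg\sigma_C\Rightarrow K\neg\sigma_C$. Hence $a\wedge\sigma_C$ is consistent exactly when $\sigma_C$ makes $K\neg a$ false. It follows that $\sigma_C$ proves $K\bigvee C$, as well as $\neg K\neg t$ and $K(t\Leftrightarrow a_t)$ for each $t\in C$. Also, $\neg\sigma_C$ proves $\mathrm{Nul}\,t$. Consequently,
$$\vdash t\preceq t'\ \text{ if }t\le t',\qquad \vdash t\prec t'\ \text{ if }t<t',\qquad \vdash\mathrm{Nul}\,t\ \text{ if }t\text{ is null},\tag{2}$$
and $\sigma_C$ proves $\neg\mathrm{Nul}\,t$ for each non-null $t\in C$.

**Lemma 7.** *Conditions G1 and G4 hold over each of our sets of formulas, and G2 and G3 hold over each $\Phi_k^i$. The formulas mentioned range over $\Phi_0$.*

- **G1.** *Atoms respect $\neg$ and $\wedge$. If $s\leadsto s'$, then $\bigcirc\psi\in s$ iff $\psi\in s'$. Moreover, $\psi\,\mathsf U\,\xi\in s$ iff either $\xi\in s$, or $\psi\in s$ and $\psi\,\mathsf U\,\xi\in s'$.*
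- **G2.** *Each cell $C$ is totally preordered, and its null atoms, if any, form its top level. For $s\in C$, we have $K\psi\in s$ iff every atom of $C$ contains $\psi$. We have $(\psi\preceq\xi)\in s$ iff, for every non-null $t\in C$ containing $\xi$, some $t'\le t$ contains $\psi$.*
- **G3.** *If an edge leads from $C$ to $C'$, then every $t'\in C'$ has a predecessor in $C$, which can be chosen non-null if $t'$ is non-null.*
- **G4.** *Every atom starts a trace.*

*Proof.* G1 follows from the temporal axioms, and G4 from Lemma 6. G2 follows from the preceding remarks, since $\sigma_C$ proves $K(\psi\Leftrightarrow\bigvee\{t\in C:\psi\in t\})$.

For G3, suppose that $t'$ has no predecessor in $C$. Then $\sigma_C$ proves $K\bigcirc\neg t'$, hence $\bigcirc K\neg t'$ by PR, and hence $\bigcirc\neg\sigma_{C'}$. This contradicts the existence of the edge. If $t'$ is non-null and all its predecessors in $C$ are null, then $\sigma_C$ proves $\mathrm{Nul}\,\bigcirc t'$. By COH it again proves $\bigcirc\neg\sigma_{C'}$. ∎

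By G1, an infinite path is a trace as soon as one of its tails is.

Call an edge $s\leadsto s'$ *tight* if both atoms are non-null, every $t'\le s'$ has a predecessor $t\le s$, and every $t'<s'$ has a predecessor $t<s$. The one-step reflection axioms say that the most plausible runs through an atom leave it by tight edges.

**Lemma 8.** *If $s\leadsto s'$ is not tight, then $\vdash s\prec(s\wedge\bigcirc s')$.*

*Proof.* If $s$ is null, use (2). If $s'$ is null, then (2) and R1 give $\vdash\mathrm{Nul}\,\bigcirc s'$, which suffices.

Otherwise some $t'$ violates tightness. Let $C$ be the cell of $s$. Since $\neg\sigma_C$ proves $\mathrm{Nul}\,s$, we may argue under the assumption $\sigma_C$. Let $\eta$ be the disjunction of the predecessors of $t'$ in $C$. We have $K(\bigcirc t'\Rightarrow\eta)$, and so $\eta\preceq\bigcirc t'$.

If $t'\le s'$ and all these predecessors are strictly above $s$, then (2) and R1 give
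$$s\prec\eta\preceq\bigcirc t'\preceq\bigcirc s'.$$
If $t'<s'$ and none of them is strictly below $s$, then (2) and R2 give
$$s\preceq\eta\preceq\bigcirc t'\prec\bigcirc s'.$$
In both cases we finish with $\bigcirc s'\preceq(s\wedge\bigcirc s')$. ∎

**Valuations.** A *valuation* of a cell $C$ is a map $\rho$ from $C$ to the ordinals and $\infty$ such that $\rho(t)\le\rho(t')$ iff $t\le t'$, and $\rho(t)=\infty$ iff $t$ is null. A valuation $\rho'$ of $C'$ *follows* $\rho$ if every $t'\in C'$ has a predecessor $t\in C$ with $\rho(t)\le\rho'(t')$.

Let $V$ be a set of valuations. A *$V$-run* is a sequence $(s_m,\rho_m)_{m\ge0}$ such that $(s_m)$ is a trace, $\rho_m\in V$ is a valuation of the cell of $s_m$, and $\rho_{m+1}$ follows $\rho_m$. For a limit ordinal $\lambda$, say that $V$ is *$\lambda$-sufficient* if all its values other than $\infty$ are below $\lambda$ and the following hold.

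- **V1.** For every $\beta<\lambda$, every cell has a valuation in $V$ whose values all exceed $\beta$.
- **V2.** For every $\rho\in V$ and every non-null $s$ in its cell, some $V$-run starts with $(s,\rho)$ and has $\rho_m(s_m)=\rho(s)$ for all $m$.

**Lemma 9.** *Suppose that each $\Phi_k^i$ with $k<d$ has a $\lambda_{k,i}$-sufficient set. Then $\varphi_0$ is satisfiable in an ordinal system whose ranks other than $\infty$ are at most $\sup\lambda_{k,i}$. If there are no null atoms, this system satisfies REF. If every $\lambda_{k,i}$ is $\omega$, then $\varphi_0$ is also satisfiable in a $\kappa$-system.*

*Proof.* First fix $k$, $i$ and the corresponding set $V$. A *block* is a copy of the set of all $V$-runs. Agent $i$'s local state at time $m$ in a member of the block consists of the name of the block and $(\rho_0,\ldots,\rho_m)$. Her rank for that member is $\sup_m\rho_m(s_m)$. To obtain a $\kappa$-system when every bound is $\omega$, replace rank $\omega$ by $\infty$.

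By V1 and G3, every trace extends to a $V$-run, starting from any valuation in $V$ of its first cell. We claim that blocks have the following property.

> (B) The atoms at time $m$ of the members with a given local state $(\rho_0,\ldots,\rho_m)$ are exactly the atoms $t$ of the cell of $\rho_m$. The least rank of such a member with atom $t$ is $\rho_m(t)$.

Every such member has rank at least $\rho_m(t)$. To attain this rank, use the definition of "follows" to choose a path $t_0\leadsto\cdots\leadsto t_m=t$ with $\rho_l(t_l)\le\rho_m(t)$ for all $l\le m$. Continue it by V2 if $t$ is non-null. If $t$ is null, continue it by any $V$-run from $(t,\rho_m)$, which exists by G4. This proves (B).

We now glue blocks together. Start with one run, of *grade* $d$, carrying a trace over $\Phi_d$ whose first atom contains $\varphi_0$. Suppose that a run $r$ of grade $k+1$ does not yet belong to a block for agent $i$. Create a fresh block over $\Phi_k^i$, and identify $r$ with a member whose trace is the restriction of the trace of $r$. The other members become new runs of grade $k$. Whenever a run of grade $0$ lacks a block for some agent, give that agent private local states on the run, and rank $0$.

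Let the environment state at $(r,m)$ record $r$ and $m$, and read the primitive propositions from the trace of $r$. The resulting system is synchronous and has perfect recall.

We show by induction on $\psi\in\Phi_0$ that, on every run of grade at least the depth of $\psi$, the formula $\psi$ holds at time $m$ iff it belongs to the run's atom at time $m$. The Boolean and temporal cases follow from G1 and the definition of a trace. For $K_i$ and $\preceq_i$, note that all members of the $i$-block of a run of grade $l\ge1$ have grade at least $l-1$. The induction hypothesis therefore applies throughout that block, and (B) and G2 give the result. Thus $\varphi_0$ holds at the start of the first run. ∎

With one agent, a single block over $\Phi_0^1$ suffices, since the induction then needs no grades.

### A.2 Proofs for Section 3.1

Fix a set $\Phi_k^i$. Call a set $W$ of non-null atoms *initial* if $t\le t'\in W$ implies $t\in W$. Given such a $W$, call the other non-null atoms *open*, and let $u$ be their disjunction. A *position* is a cell $C$ that contains an open atom. Let $Z_C$ be its lowest level of open atoms. Let $L_C=C\cap W$, which is the set of atoms strictly below $Z_C$.

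The *game for $W$* has two players, Spoiler and Builder. A round at position $C$ proceeds as follows.

1. Spoiler picks $s\in Z_C$.
2. Builder supplies an atom $s'$ such that $s\leadsto s'$ is tight, and either $s'\in W$ or $s'\in Z_{C'}$ for some position $C'$. If he cannot, he loses.
3. If $s'\in W$, Builder wins. Otherwise play continues at $C'$.

Spoiler *complies* when he picks the atom just supplied. An infinite play is *defective* if Spoiler complies from some round on and the resulting path is not a trace. In the *plain game*, Builder wins every infinite play that is not defective.

**Lemma 10.** *If there is an open atom, then Builder wins the plain game from some position.*

*Proof.* Let $Z$ be the set of open atoms $s$ such that $\Diamond u\prec s$ is not provable. We have $\vdash\Diamond u\preceq t$ for every open $t$. So, by (2), $Z$ is a union of sets $Z_C$.

Let $b$ be the disjunction of all open atoms outside $Z$ and all formulas $t\wedge\bigcirc t'$, where $t$ is open and $t\leadsto t'$ is not tight. The definition of $Z$ and Lemma 8 give $\vdash\Diamond u\prec b$. By R3 and $\vdash\Diamond\Diamond u\Leftrightarrow\Diamond u$,
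$$\vdash\Diamond u\prec\Diamond b.\tag{3}$$

If $Z$ were empty, we would have $\vdash u\Rightarrow b$. Then (3) would give $\vdash\Diamond u\prec\Diamond u$, and hence $\vdash\mathrm{Nul}\,u$. This is impossible, because $\sigma_C$ proves $\neg\mathrm{Nul}\,u$ for any position $C$. So $Z$ is nonempty.

For $s\in Z$, the formula $s\wedge\Box\neg b$ is consistent. Otherwise we would have $\vdash\Diamond b\preceq s$, and (3) would give $\vdash\Diamond u\prec s$. By Lemma 6, some trace from $s$ avoids $b$. Until it first enters $W$, this trace stays in $Z$ and uses tight edges.

Start at a position with $Z_C\subseteq Z$. Builder follows such a trace from the atom picked, for as long as Spoiler complies. When Spoiler picks a different atom, Builder switches to a trace from that atom. This strategy wins. ∎

**Layering.** Put $W_0=\emptyset$. Obtain $W_g$ from $W_{g-1}$ by adding $Z_C$ for every position $C$ from which Builder wins the game for $W_{g-1}$. Each $W_g$ is initial. We say that *layering succeeds* if some $W_H$ contains all non-null atoms. The *height* $h(t)$ is then the least $g$ with $t\in W_g$. Tied atoms have equal heights, and $t<t'$ implies $h(t)<h(t')$.

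The winner of an infinite play is unaffected by removing a finite prefix. A winning strategy therefore visits only winning positions. In the game for $W_{g-1}$, it supplies only atoms of height at most $g$.

**Lemma 11.** *If layering by plain games succeeds at stage $H$, then there is an $\omega^{H+1}$-sufficient set.*

*Proof.* Let $V$ consist of the valuations that give each non-null $t$ a value below $\omega^{H+1}$ of the form $\omega^{h(t)}\cdot\gamma$, with $\gamma>0$. Large multiples of $\omega^H$ establish V1.

For V2, fix $\rho\in V$ and a non-null $s$ in its cell. Put $g=h(s)$ and $\alpha=\rho(s)$. Let Builder play a winning strategy in the game for $W_{g-1}$, while Spoiler picks $s$ and then complies. Whenever an atom of lower height is supplied, start again from that atom in the corresponding game. Heights eventually stabilize, so we obtain a trace $s=s_0\leadsto s_1\leadsto\cdots$ with tight edges and $h(s_m)\le g$.

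Put $\rho_0=\rho$. Given $\rho_m$ with $\rho_m(s_m)=\alpha$, let $\beta<\alpha$ be the largest value of $\rho_m$ on atoms $t<s_m$, or $0$ if there are none. Define $\rho_{m+1}$ on non-null atoms as follows.

- The level of $s_{m+1}$ gets $\alpha$.
- Lower levels have height less than $g$. They get increasing multiples of $\omega^{g-1}$ strictly between $\beta$ and $\alpha$. There are infinitely many such multiples, because $\alpha$ is a nonzero multiple of $\omega^g$.
- Higher levels get increasing multiples of $\omega^H$ that are below $\omega^{H+1}$ and above all ordinal values of $\rho_m$.

Then $\rho_{m+1}\in V$. It follows $\rho_m$, by tightness for atoms $t'\le s_{m+1}$ and by G3 for the rest. ∎

**Proof of Theorem 1.** COH and R1–R3 are sound by (1). For R2 and R3, consider a node at which the minimum for $\psi$ is attained. The soundness of the other axioms and rules is immediate.

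For completeness, Lemma 10 shows that layering by plain games succeeds over every $\Phi_k^i$. Lemmas 11 and 9 then give a model of $\varphi_0$.

The additional axiom is sound under REF. In its presence, (2) shows that there are no null atoms, so the model satisfies REF. ∎

### A.3 Proofs for Section 3.2

In Lemma 11 there was infinite room below $\alpha$. With natural numbers, we must bound how often values in the sets $L_C$ are forced to rise.

Given a sequence of positions $C_0,C_1,\ldots$, form a graph on the pairs $(m,t)$ with $t\in L_{C_m}$. It has two kinds of arcs:

- from $(m,t)$ to $(m,t')$ when $t\le t'$; this arc is *rising* if $t<t'$;
- from $(m,t)$ to $(m+1,t')$ when $t$ is minimal among the predecessors of $t'$ in $C_m$.

A *thread* is a path in this graph. It is *ascending* if it has infinitely many rising arcs. If the positions have valuations, each following the previous one, then values never decrease along a thread, and increase along rising arcs.

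In the *bounded game*, Builder wins an infinite play iff it is not defective and has no ascending thread. This condition is again unaffected by removing a finite prefix, and we define layering by bounded games as before.

The condition is $\omega$-regular, since a Büchi automaton can guess an ascending thread or an unfulfilled *until* formula. We use the Büchi–Landweber theorem [BL69]: in a game on a finite graph with an $\omega$-regular winning condition, one player has a finite-memory winning strategy from each position, and the winner is computable.

**Lemma 12.** *If layering by bounded games succeeds, then there is an $\omega$-sufficient set.*

*Proof.* For each height $g$, fix a finite-memory winning strategy from each winning position of the game for $W_{g-1}$. A *$g$-play* is a finite unfinished play, possibly with no rounds, that follows one of these strategies. Let $N$ be the number of atoms.

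The number of rising arcs on threads in $g$-plays is bounded. Indeed, a thread has fewer than $N$ rising arcs at any one time. Suppose that it rises at more times than there are pairs consisting of a memory state and an atom. At two of these times, both the memory state and the first atom of the thread at that time agree. The atom determines the position. Spoiler can therefore repeat the intervening moves forever, producing an ascending thread against a winning strategy. This is impossible.

For a $g$-play $p$ ending at $C$ and for $t\in L_C$, let $c_p(t)$ be one plus the largest number of rising arcs on a thread ending at $t$ at the last position. Choose $B\ge1$ bounding all these numbers, and put $M=B+N$. The function $c_p$ is constant on levels and increases strictly from one level to the next.

Let $V$ consist of the valuations $\rho$ with values in $\mathbb N\cup\{\infty\}$ that meet the following requirement at each non-null $s$ in their cell. With $g=h(s)$, we have $\rho(s)\ge M^g$, and some $g$-play $p$ ending at the cell satisfies
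$$\rho(t)\le\rho(s)-M^{g-1}(M-c_p(t))\qquad\text{for all }t<s.\tag{4}$$

Say that $s$ *has room* if $\rho(s)\ge M^{h(s)}$ and $\rho(s)-\rho(t)\ge M^{h(s)}$ for all $t<s$. Such an atom meets the requirement, using the play with no rounds. Widely spaced large values therefore establish V1.

For V2, take $\rho$, $s$, $g$ and $p$ as in (4), and put $\alpha=\rho(s)$. Let Spoiler continue $p$ by picking $s$, and let $s'$ be Builder's answer. We define a valuation $\rho'\in V$ that follows $\rho$.

Give the level of $s'$ the value $\alpha$. Give higher non-null levels values that exceed all finite values of $\rho$ and leave each of them room. Tightness and G3 provide the required predecessors for these atoms and for null atoms. For the lower levels there are two cases.

*Case 1: $h(s')=g$.* Let $p'$ be the extended play, and put
$$\rho'(t')=\alpha-M^{g-1}(M-c_{p'}(t'))\qquad\text{for }t'<s'.$$
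These values are less than $\alpha$ and at least $M^{g-1}$, and distinct levels differ by at least $M^{g-1}$. The atoms $t'<s'$ have height less than $g$, so they have room. The level of $s'$ satisfies (4) with the play $p'$. By tightness, a minimal predecessor $t$ of any $t'<s'$ satisfies $t<s$. The arc from $t$ to $t'$ gives $c_p(t)\le c_{p'}(t')$, so (4) gives $\rho(t)\le\rho'(t')$.

*Case 2: $h(s')<g$.* Give the $j$th level below $s'$ the value $\alpha-jM^{g-1}$. Since $j<N$ and $\alpha\ge M^g$, all atoms $t'\le s'$ have room. Each $t'<s'$ has a predecessor $t<s$, and (4) gives
$$\rho(t)\le\alpha-NM^{g-1}\le\rho'(t').$$
Let $p'$ be the $h(s')$-play with no rounds at the cell of $s'$.

In either case we can repeat the construction with $\rho'$, $s'$ and $p'$. The height eventually stabilizes. From then on Spoiler complies in a play won by Builder, so the atoms form a trace. Each of them has value $\alpha$, which proves V2. ∎

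It remains to derive the success of layering from ASC.

**Lemma 13.** *Let consistency refer to $\mathrm{AX}^{\kappa}$. If there is an open atom, then Builder wins the bounded game for $W$ from some position.*

*Proof.* A *transition* is a pair of positions. For a set $E$ of transitions, define the observation
$$[E]:=\bigvee_{(C,C')\in E}(K\sigma_C\wedge\bigcirc K\sigma_{C'}).$$
For disjoint sets $E$ and $F$ of transitions, define
$$\mathit{safe}(E,F):=\neg\mathrm{Nul}\,u\ \wedge\ (u\preceq\Diamond u)\ \wedge\ \big(u\prec([E]\,\mathsf U\,([F]\wedge\bigcirc u))\big).$$

Let $\Theta$ be the conjunction of the following finitely many theorems of $\mathrm{AX}^{\kappa}$:

- the disjunction of $s\wedge\bigcirc s'$ over all edges $s\leadsto s'$;
- the formulas given by Lemma 8;
- the instances of ASC in which $\chi$ and $\chi'$ have the form $[E_0]$ and $[E_1]$, $\varphi$ is the disjunction of a set of atoms, and $\theta$ has the form $u\wedge\mathit{safe}(E,F)\wedge\bigvee_{C\in Y}\sigma_C$ for a set $Y$ of positions.

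The formula $\neg\mathrm{Nul}\,u\wedge K\Box\Theta$ is consistent with $\mathrm{AX}^{\kappa}$, and hence with $\mathrm{AX}^{ord}$. By Theorem 1, it holds at some node of agent $i$ in an ordinal system. For the rest of the proof, "node" means a descendant of that node.

At each node $v$, exactly one formula $\sigma_C$ holds. We write $C(v)$ for this cell. The map $t\mapsto\kappa_v(t)$ is a valuation of $C(v)$, and the atoms along any run from $v$ form a trace. The valuation at a child follows the valuation at its parent: given an atom at the child, take a run of least rank through it, and go back one step.

A node $v$ is *$(E,F)$-safe* if $\mathit{safe}(E,F)$ holds there. This means that

1. $\kappa_v(u)\ne\infty$;
2. no descendant $w$ has $\kappa_w(u)<\kappa_v(u)$; and
3. no descendant $w$ reached by zero or more $E$-transitions followed by one $F$-transition has $\kappa_w(u)=\kappa_v(u)$.

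The following is immediate.

> (S) If $v$ is $(E,F)$-safe, $w$ is reached from $v$ by $E$-transitions, and $\kappa_w(u)=\kappa_v(u)$, then $w$ is $(E,F)$-safe.

Let $X(E,F)$ be the set of cells of $(E,F)$-safe nodes. Let $G(E,F)$ be the bounded game with two extra rules. If Builder's answer would make a transition in $F$, he loses. If it would make a transition outside $E\cup F$, he wins. In both cases play ends without reaching the new position.

We prove by induction on $|E|$, for all $F$ disjoint from $E$, that
$$\text{Builder wins }G(E,F)\text{ from every position in }X(E,F).$$
The lemma follows by taking $E$ to be the set of all transitions and $F=\emptyset$, since a node minimizing $\kappa_v(u)$ is then safe. Write $X=X(E,F)$.

**Step 1: We may assume that $E\subseteq X\times X$.** Put $E'=E\cap(X\times X)$ and $F'=F\cup(E\setminus E')$. Every $(E,F)$-safe node $v$ is $(E',F')$-safe. Otherwise, some $w$ with $\kappa_w(u)=\kappa_v(u)$ would be reached by $E'$-transitions and then one transition in $E\setminus E'$. That transition starts in $X$, and by (S) it ends in $X$, which is a contradiction.

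If $E'\ne E$, the induction hypothesis gives Builder a winning strategy in $G(E',F')$, and this also wins $G(E,F)$. So assume that $E'=E$. Plays that start in $X$ now stay there.

**Step 2: Builder can follow a trace.** Let $C\in X$ and $s\in Z_C$. We show that Builder can follow some trace from $s$, for as long as Spoiler complies, without losing at a finite stage.

Choose an $(E,F)$-safe node $v$ with cell $C$. Choose a run through $v$ with atom $s$ and rank $\alpha=\kappa_v(s)=\kappa_v(u)$. Whenever this run has an open atom $t$ at a descendant $w$ of $v$, we have
$$\alpha\le\kappa_w(u)\le\kappa_w(t)\le\alpha.$$
Thus $t\in Z_{C(w)}$. The run's next edge $t\leadsto t'$ satisfies $\kappa_w(t\wedge\bigcirc t')=\alpha$, so it is tight by the choice of $\Theta$. By safety, the first transition outside $E$, if it is made before the run enters $W$, is not in $F$. The atoms of this run give the required trace.

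**Step 3: The highest thread that Spoiler can preserve never rises.** A *cut* $I$ assigns to each $C\in X$ a downward closed set $I_C\subseteq L_C$. Call $t\in I_C$ *$I$-persistent* if Spoiler has a winning strategy in $G(E,F)$ from $C$ with the following property: every position reached is reached by a thread that starts at $t$ and stays within $I$. The $I$-persistent atoms of a cell form a downward closed set.

Suppose that the set $Y$ of positions with an $I$-persistent atom is nonempty. For $C\in Y$, let $e(C)$ be a maximal such atom. Consider the transitions $(C,C')\in E\cap(Y\times Y)$ across which some thread leads from $e(C)$ to $e(C')$. Put such a transition in $E_1$ if some such thread has a rising arc, and in $E_0$ otherwise. We claim that
$$E_0=E.\tag{5}$$

*First, Spoiler wins $G(E_0,F\cup E_1)$ from every $C\in Y$.* He uses a strategy witnessing the persistence of $e(C)$. Since this strategy wins $G(E,F)$, Builder either loses at once or makes a transition $(C,C')\in E$. Let $t'$ be minimal among the atoms of $C'$ reached from $e(C)$ by threads within $I$. There is an arc from $t'$ to each of these atoms, so the remainder of Spoiler's strategy shows that $t'$ is $I$-persistent. Hence $C'\in Y$ and $t'\le e(C')$, and the transition belongs to $E_0\cup E_1$.

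If it belongs to $E_1$, Builder loses the new game. Otherwise $t'$ is tied with $e(C')$. The remaining strategy then witnesses the persistence of $e(C')$, and the argument repeats. An infinite play follows Spoiler's original strategy, so he wins it.

*Second, $Y$ meets $X(E_0,F\cup E_1)$.* Suppose not. Consider ASC with
$$\varphi=\bigvee_{C\in Y}e(C),\qquad \theta=u\wedge\mathit{safe}(E,F)\wedge\bigvee_{C\in Y}\sigma_C,\qquad \chi=[E_0],\qquad \chi'=[E_1].$$
We have $\kappa_v(\theta)=\kappa_v(u)$ at $(E,F)$-safe nodes with cell in $Y$, and $\kappa_v(\theta)=\infty$ elsewhere. The first conjunct in the premise of ASC holds at every node, because $e(C)\in L_C$. The second and third hold at every node, because values do not decrease along threads and increase along rising arcs.

For the fourth conjunct, let $v$ be $(E,F)$-safe with cell in $Y$. By assumption, it is not $(E_0,F\cup E_1)$-safe. So some $w$ with $\kappa_w(u)=\kappa_v(u)$ is reached by $E_0$-transitions followed by a transition in $F\cup E_1$. The $(E,F)$-safety of $v$ puts this last transition in $E_1$. Thus $C(w)\in Y$, and $w$ is $(E,F)$-safe by (S). Consequently $\kappa_w(\theta)=\kappa_v(\theta)$, which gives the fourth conjunct at $v$. At all other nodes it holds trivially.

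This instance of ASC belongs to $\Theta$, so $\mathrm{Nul}\,\theta$ holds at every node. That contradicts $\emptyset\ne Y\subseteq X$.

If $E_0$ were smaller than $E$, these two facts would contradict the induction hypothesis. This proves (5).

It follows that every infinite play stays in $Y$. Moreover, if a thread in the play is ever at or above $e(C)$ at the current position $C$, then it remains so. After its next rising arc, it remains strictly above. A failure of either statement would give a thread with a rising arc from $e(C)$ to $e(C')$ across a transition in $E_0$. So an ascending thread either stays strictly below $e$, or eventually stays strictly above it.

**Step 4: Builder's strategy.** Let $I^0_C=L_C$. If the cut $I^j$ has persistent atoms, obtain $Y_j$ and $e_j$ as in Step 3. Put $I^{j+1}_C=\{t:t<e_j(C)\}$ for $C\in Y_j$, and $I^{j+1}_C=\emptyset$ otherwise. The cuts shrink strictly, so we arrive at a cut $I^l$ with no persistent atoms.

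Let $J^j_C$ consist of the atoms of $I^j_C$ that are not $I^j$-persistent. Applying Step 3 to $I^0,I^1,\ldots$ in turn shows that every ascending thread eventually stays within a single $J^j$.

Builder cycles through phases $0,\ldots,l$ and a final phase.

*Phase $j$.* Let $C$ be the current position. If $J^j_C$ is empty, the phase is skipped. Otherwise let $t$ be minimal in $J^j_C$. Spoiler's objective in the definition of persistence is $\omega$-regular, and $t$ is not $I^j$-persistent. By determinacy, Builder has a strategy under which he either wins, or arrives at a position not reached by any thread from $t$ within $I^j$. He follows this strategy until such a position occurs.

*Final phase.* When Spoiler picks $s$, Builder follows the trace from Step 2 for at least one round. He stops once all *until* formulas in $s$ have been fulfilled, or when Spoiler fails to comply. In the latter case, Spoiler's pick counts as the first move of the next cycle.

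Builder never loses at a finite stage. If a phase $j$ lasts forever, he wins by the choice of his strategy for that phase. Otherwise an infinite play contains infinitely many cycles.

Such a play is not defective. If Spoiler eventually always complies, then infinitely many atoms on the resulting path have all their *until* formulas fulfilled. By G1, the path is a trace.

Nor does it have an ascending thread. Such a thread would eventually stay in some $J^j$. At the start of a later phase $j$, there would be an arc from the chosen atom $t$ to the current atom of the thread. Every subsequent position would then be reached from $t$ within $I^j$, and the phase would never end.

Builder therefore wins, which completes the induction. ∎

**Proof of Theorem 3.** For the soundness of ASC, suppose that its premise holds at a node $v$ of a $\kappa$-system, and that $\alpha=\kappa_v(\theta)$ is finite. The four conjuncts hold at every descendant of $v$.

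Let $w$ be a descendant with $\kappa_w(\theta)\le\alpha$. By the fourth conjunct, some $w'$ with $\kappa_{w'}(\theta)\le\alpha$ is reached from $w$ by $\chi$-steps followed by one $\chi'$-step. By the first conjunct, $\kappa_{w'}(\varphi)\le\alpha$.

Consider a $\chi$-step from $x$ to $y$. Since $\chi$ is an observation, every run through $y$ satisfies $\chi$ at $x$. The second conjunct therefore gives
$$\kappa_x(\varphi)\le\kappa_x(\chi\wedge\bigcirc\varphi)\le\kappa_y(\varphi).$$
For the last step, the same calculation with the third conjunct gives a strict inequality, because $\kappa_{w'}(\varphi)$ is finite. Hence $\kappa_w(\varphi)<\kappa_{w'}(\varphi)\le\alpha$. Repeating the argument gives a bounded, strictly increasing, infinite sequence of natural numbers, which is impossible.

For completeness, Lemma 13 shows that layering by bounded games succeeds over every $\Phi_k^i$. Now apply Lemmas 12 and 9. ∎

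### A.4 Proofs for Section 4

**Proof of Theorem 4.** Part (a) follows from soundness and Lemmas 9–11.

For (b), use primitive propositions $p_0,\ldots,p_k$ and $q_0,\ldots,q_{k-1}$, and consider
$$\neg\mathrm{Nul}\,p_k\ \wedge\ K\Box\Big[(\mathit{true}\prec p_0)\wedge\bigwedge_{j<k}\Big((p_j\preceq\bigcirc Kq_j)\wedge\big(\bigcirc(Kq_j\wedge p_{j+1})\preceq p_{j+1}\big)\Big)\Big].$$

Suppose that this holds at $v$. We show by induction on $j$ that every descendant $w$ with $\kappa_w(p_j)\ne\infty$ satisfies
$$\kappa_w(p_j)\ge\kappa_w(\mathit{true})+\omega^j.$$
For $j=0$ this is the conjunct $\mathit{true}\prec p_0$. For the induction step, let $\alpha=\kappa_w(p_{j+1})\ne\infty$. Some child $w'$ satisfies $Kq_j$ and has $\kappa_{w'}(p_{j+1})\le\alpha$. Then
$$\alpha\ge\kappa_{w'}(\mathit{true})\ge\kappa_w(\bigcirc Kq_j)\ge\kappa_w(p_j)\ge\kappa_w(\mathit{true})+\omega^j.$$
Iterating gives $\alpha\ge\kappa_w(\mathit{true})+\omega^j\cdot l$ for every $l\in\mathbb N$, as required. In particular, some run has a rank that is at least $\omega^k$ and is not $\infty$.

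To satisfy the formula, consider finite words $x$ over $\{0,\ldots,k-1\}$. Define $b(\varepsilon)=0$ and $b(xj)=b(x)+\omega^j$. For each word $x$ and each $j\in\{*,0,\ldots,k\}$, create a run whose local states are the prefixes of $x$ up to time $|x|$, and are private to that run afterwards.

If $j=*$, the run has rank $b(x)$. Otherwise it has rank $b(x)+\omega^j$, and $p_j$ holds on it at time $|x|$. The propositions $p_j$ hold nowhere else. Let $q_j$ hold exactly when the local state is a word ending in $j$.

All ranks are at most $\omega^k$. At a node $x$ we have $\kappa_x(\mathit{true})=b(x)$ and $\kappa_x(p_j)=b(x)+\omega^j$. For $j<k$, it follows that
$$\kappa_x(\bigcirc Kq_j)=b(xj)=\kappa_x(p_j)$$
and
$$\kappa_x(\bigcirc(Kq_j\wedge p_{j+1}))=b(x)+\omega^j+\omega^{j+1}=\kappa_x(p_{j+1}).$$
At private nodes the required comparisons hold because their right sides have rank $\infty$. So the formula holds at time $0$. ∎

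**Proof of Theorem 5.** A formula without $\preceq_i$ is valid in either class iff it is valid in all synchronous systems with perfect recall, since we can give every run rank $0$. The lower bounds therefore follow from [HV89].

For decidability, observe that Lemmas 9, 11 and 12 make no further use of consistency. They use only G1–G4, the preservation of atoms and edges under restriction, the success of layering, and the presence of an atom containing $\varphi_0$.

Thus $\varphi_0$ is satisfiable if we can choose descriptions and edges with these properties over the sets $\Phi_k$ ($k\le d$) and $\Phi_k^i$ ($k<d$). We use plain games for ordinal systems and bounded games for $\kappa$-systems. Conversely, if $\varphi_0$ is satisfiable, then soundness and Lemmas 7, 10 and 13 provide such a choice. There are finitely many choices, and each can be checked effectively by [BL69]. This proves decidability.

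With one agent, we need only $\Phi_0^1$. Put $\ell=|\Phi_0|$. A cell is specified by a set of descriptions over $\Phi_0$, a total preorder on that set, and an indication of whether its top level is null. There are $2^{2^{O(\ell)}}$ possibilities.

Start with all cells that meet the conditions on atoms in G1 and G2. Between two cells, include all edges allowed by G1 if these edges satisfy G3, and no edges otherwise. Repeat the following until nothing changes.

1. Delete every cell containing an atom that starts no trace.
2. Carry out layering until it stops, and delete every cell containing a non-null atom that is left over.

Accept if some remaining atom contains $\varphi_0$. At that point G1–G4 hold and layering succeeds, so acceptance implies satisfiability.

Conversely, the consistent atoms and edges form a subgraph consisting of whole cells, and we claim that none of these cells is deleted. For the first operation this follows from G4. For the second, suppose that layering stops at a set $W$ omitting a consistent non-null atom. Apply Lemma 10 or 13 to the consistent atoms of $W$. It gives Builder a winning strategy in the subgraph from some position.

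This strategy also wins in the larger graph. Tight edges remain tight. Adding edges can only lower minimal predecessors, so any thread in a resulting play yields a thread of the subgraph by inserting arcs within cells, with no rising arc lost. Layering therefore could not have stopped at $W$. This proves the claim, and so the algorithm accepts every satisfiable formula.

Finally, Spoiler's winning condition is recognized by a nondeterministic Büchi automaton with $2^{O(\ell)}$ states. The automaton reads the current cell from its input, and need only store a description over $\Phi_0$ and possibly a pending formula. Determinization [Pit07] gives a parity automaton with $2^{2^{O(\ell)}}$ states and $2^{O(\ell)}$ priorities. A parity game with $m$ vertices and $c$ priorities can be solved in time $m^{O(c)}$ [Zie98]. The algorithm solves at most doubly exponentially many such games, so it runs in doubly exponential time. ∎
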